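# ON CONVERGENCE RATES IN FISHER INFORMATION FOR EQUIVARIANT STATISTICAL FUNCTIONS WITH APPLICATION TO $L$-ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

Normal approximations for a statistical function are usually stated for its distribution function. We show that for translation equivariant statistics they hold in relative Fisher information, with no smoothness assumption on the statistic. If the population has finite Fisher information, then asymptotic normality with convergence of the second moment implies convergence in Fisher information. If moreover the population score has a square integrable derivative and the influence function has four moments, the relative Fisher information is at most $C(n^{-1}+nER_n^2)$, where $R_n$ is the remainder after the linear term. In this setting the condition $ER_n^2=O(n^{-2})$ gives the optimal order $n^{-1}$, and with it the order $n^{-1}$ in relative entropy and $n^{-1/2}$ for the density in every $L_p$, $1\le p\le\infty$. We also prove a finite sample form of Hájek's convolution theorem, and apply the main bound to $L$-estimates.

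*Key words and phrases:* Fisher information, local limit theorem, $L_p$-rates, equivariance, statistical functions.

## 1. Introduction and a portmanteau theorem for densities

Let $X_1,\dots,X_n$ be independent with distribution function (d.f.) $F$ and empirical d.f. $F_n$. Let $T_n$ be an estimate of $\theta$, for instance a statistical function $T(F_n)$. For a constant $\sigma>0$, write $G_n$ for the d.f. of $Z_n=n^{1/2}(T_n-\theta)/\sigma$. The standard normal d.f. and density are $\Phi$ and $\varphi$, and $\|\cdot\|_p$ is the norm of $L_p(\mathbb R)$.

Using a von Mises expansion, Boos and Serfling [7] gave conditions for $\|G_n-\Phi\|_\infty=O(n^{-1/2})$. Ahmad [1] obtained this rate for every $p\ge1$ by requiring also that the remainder have mean square $O(n^{-2})$. The general theorems proved since, such as those of van Zwet [23], Chen and Shao [9] and Jing, Liu, Wang and Zhou [15], again concern the d.f. Their hypotheses allow $T_n$ to be discrete.

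Much stronger conclusions are known for the sample mean. Barron [2] proved convergence in relative entropy, and Johnson and Barron [16] convergence in Fisher information. Bobkov, Chistyakov and Götze [4] obtained the rate $n^{-1}$ for the latter, given finite information and four moments. These proofs depend on convolution. For nonlinear statistics, the closest result known to us is the local limit theorem of Boos [6] for translation statistics, which has no rate. Cardone, Dytso and Rush [8] bound the relative entropy of one central order statistic by $O(n^{-1/2})$, and there are results in Fisher information for Wiener chaoses [12], [18].

Our aim is to carry convergence in Fisher information, with its optimal rate, from the mean to arbitrary measurable statistics that are *equivariant*:
$$T_n(x_1+c,\dots,x_n+c)=T_n(x_1,\dots,x_n)+c .$$
The usual $L$-, $M$- and $R$-estimates of location have this property.

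If $F$ has an absolutely continuous density $f$, put $\ell=-f'/f$ on $\{f>0\}$ and $I=E\ell^2(X_1)$. Otherwise put $I=\infty$. If $G_n$ has a locally absolutely continuous density $g_n$, its relative Fisher information is
$$\mathcal I_n=\int\Big(\frac{g_n'(x)}{g_n(x)}+x\Big)^2g_n(x)\,dx, \tag{1.1}$$
and otherwise $\mathcal I_n=\infty$. This quantity dominates the usual distances. If $\mathcal I_n\le1$, then for $1\le p\le\infty$ and an absolute constant $C$,
$$\int g_n\log\frac{g_n}{\varphi}\le\frac{\mathcal I_n}2,\qquad \|G_n-\Phi\|_p+\|g_n-\varphi\|_p\le C\,\mathcal I_n^{1/2}. \tag{1.2}$$
The first bound is the logarithmic Sobolev inequality [10]. The second is standard, and its proof is recalled in the appendix. For rates we shall assume that
$$I<\infty,\quad \ell\text{ is locally absolutely continuous on }\{f>0\},\quad E\ell'(X_1)^2<\infty. \tag{1.3}$$
The normal, logistic, Cauchy and Student laws satisfy (1.3), as do finite normal mixtures.

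**THEOREM 1.1.** (i) *Let $I<\infty$ and let each $T_n$ be equivariant. Then $\mathcal I_n\to0$ if and only if $G_n\to\Phi$ weakly and $EZ_n^2\to1$.*

(ii) *Assume* (1.3), *and let $E\psi(X_1)=0$, $E\psi^2(X_1)=\sigma^2$, $E\psi^4(X_1)<\infty$. There is a constant $C$, depending only on $F$ and $\psi$, such that for every $n$ and every equivariant $T_n$,*
$$\mathcal I_n\le C\,(n^{-1}+nER_n^2),\qquad\text{where } R_n=T_n-\theta-n^{-1}\sum_{i=1}^n\psi(X_i). \tag{1.4}$$

(iii) *Let $I=\infty$, and let $F$ have mean $\theta$ and variance $\sigma^2\in(0,\infty)$. There are symmetric equivariant $T_n$ such that $G_n\to\Phi$ weakly and $EZ_n^2\to1$, while the total variation distance between $G_n$ and $\Phi$ tends to $1$.*

PROOF. By a change of scale we take $\sigma=1$. Suppose first that $I<\infty$. Let $D$ be differentiation in the direction $n^{-1/2}(1,\dots,1)$. Let $\mathcal D$ be the class of statistics which, on each line in this direction, are locally absolutely continuous where $\prod f(x_i)>0$. Equivariance gives $Z_n\in\mathcal D$ and $DZ_n=1$. Put
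$$L_n=n^{-1/2}\sum_{i=1}^n\ell(X_i),\qquad W_n=L_n-Z_n .$$

Two facts are needed, and both are proved in the appendix. The first is the classical identity
$$E(DH)=E(HL_n), \tag{1.5}$$
valid for $H\in\mathcal D$ with $DH$ and $HL_n$ integrable. In particular $E(Z_nL_n)=1$ when $EZ_n^2<\infty$.

The second is the main inequality of this paper. Let $N_1\sim N(0,1)$ and $N_2\sim N(0,v)$, $v\ge0$, be independent of each other and coupled with the sample in any way. Then for every $Y\in\mathcal D$,
$$\mathcal I_n\le C_v\,E\big\{(Z_n-N_1)^2+(W_n-N_2)^2+(Y-N_2)^2+(DY-v)^2\big\}, \tag{1.6}$$
where $C_v$ depends only on $v$.

(i) By (1.2) and Talagrand's inequality [22], the squared quadratic Wasserstein distance from $G_n$ to $\Phi$ is at most $\mathcal I_n$. This proves necessity.

For sufficiency put $v=I-1$. Then $EW_n^2=I-2+EZ_n^2\to v$, so $v\ge0$. Choose $\chi_n\in C_c^1$ tending to $\ell$ in $L_2(F)$ so slowly that $E\chi_n'(X_1)^2=o(n)$, and set
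$$Y_n=n^{-1/2}\sum_i[\chi_n(X_i)-E\chi_n(X_1)]-Z_n .$$
Then $E(Y_n-W_n)^2\to0$. By (1.5) for one observation, $E\chi_n'=E\chi_n\ell\to I$. Hence $DY_n=n^{-1}\sum\chi_n'(X_i)-1$ tends to $v$ in mean square.

The pairs $(Z_n,W_n)$ are bounded in mean square. Let $c(s,t)$ be the characteristic function of a subsequential weak limit. Applying (1.5) to $H=\exp(isZ_n+itY_n)$ and passing to the limit, we get
$$(\partial_s+\partial_t)\,c=-(s+vt)\,c .$$
Thus $c(s,t)\exp\{(s^2+vt^2)/2\}$ is constant along lines parallel to $(1,1)$. It equals $1$ when $t=0$, and therefore everywhere. So $(Z_n,W_n)$ converges in law to $(N_1,N_2)$. The second moments converge too, so there are couplings for which the mean square difference tends to zero. Now apply (1.6) with $Y=Y_n$.

(ii) Put $S_n=n^{-1/2}\sum\psi(X_i)$ and $\Delta_n=Z_n-S_n=n^{1/2}R_n$. We may assume $E\Delta_n^2<\infty$. Since $E(Z_nL_n)=1$,
$$(1-E\psi\ell)^2=(E\Delta_nL_n)^2\le I\,E\Delta_n^2 .$$
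If $E\psi\ell\ne1$, this bounds $E\Delta_n^2$ away from zero. Then (1.4) follows from $\mathcal I_n\le EW_n^2\le3(I+1+E\Delta_n^2)$; see (A.3).

Let therefore $E\psi\ell=1$. The variables $\psi(X_1)$ and $\ell(X_1)-\psi(X_1)$ are centered and uncorrelated, with variances $1$ and $v=I-1$. If $\ell_k=\max(-k,\min(\ell,k))$, then (1.5) gives
$$E\ell_k^4\le E\ell_k^3\ell=3E\ell_k^2\ell_k'\le3(E\ell_k^4)^{1/2}(E\ell'^2)^{1/2}.$$
Hence $E\ell^4\le9E\ell'^2<\infty$.

We use a theorem of Bonis [5]. For independent, identically distributed centered vectors in $\mathbb R^d$ with identity covariance and finite fourth moment, the normalized sum is within $O(n^{-1/2})$ of the standard normal law in quadratic Wasserstein distance. Taking $d=2$, or $d=1$ if $v=0$, we obtain a coupling with
$$E(S_n-N_1)^2+E(L_n-S_n-N_2)^2\le C/n .$$
The first two terms in (1.6) thus contribute at most $C(n^{-1}+E\Delta_n^2)$. Take $Y=W_n$. As $E\ell'=I$ by (1.5), the variable $DY-v=n^{-1}\sum\ell'(X_i)-I$ has mean square $n^{-1}\operatorname{Var}\ell'(X_1)$. This proves (1.4).

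(iii) Take $\theta=0$. By Huber [14], Theorem 4.2, $I$ is the supremum of $(E\chi')^2/E\chi^2$ over $\chi\in C_c^1$ with $E\chi^2>0$. For each integer $k$ we can therefore choose $\chi$ with $E\chi'=1$ and $E\chi^2\le k^{-6}$. With $\bar X$ the sample mean, define the equivariant statistics
$$\hat\theta=\bar X+n^{-1}\sum_i[\chi(X_i-\bar X)-E\chi(X_1)],\qquad T_n=\hat\theta+\frac{\lfloor kn^{1/2}(\bar X-\hat\theta)\rfloor}{kn^{1/2}} .$$
Uniform continuity of $\chi'$ gives $n^{1/2}\hat\theta=n^{-1/2}\sum[\chi(X_i)-E\chi(X_1)]+o_P(1)$. So for large $n$, with probability at least $1-2k^{-2}$, $Z_n$ lies within $k^{-2}$ of the lattice $k^{-1}\mathbb Z$. That set has normal measure $O(1/k)$. On the other hand $|Z_n-n^{1/2}\bar X|\le1/k$. Letting $k=k(n)$ tend to infinity slowly completes the proof. ∎

*Remark 1.1.* Neither term in (1.4) can be improved in general. For normal $F$ and $T_n=\bar X+c$ we have $\mathcal I_n=nER_n^2/\sigma^2$. For $T_n=\bar X$, (1.5) gives $E(Z_n^2-1)W_n=-EZ_n^3$. By (A.3) it follows that $\mathcal I_n\ge(EZ_n^3)^2/\operatorname{Var}Z_n^2$, which has order $n^{-1}$ if the third cumulant of $F$ is not zero.

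Equivariance cannot be dropped: rounding $T_n$ to a multiple of $1/n$ changes $R_n$ by at most $1/n$ and destroys the density. We do not claim that the condition on $\ell'$ is necessary.

*Remark 1.2.* In [1] the remainder is taken after a quadratic term. Under the moment conditions of [1] that term itself has mean square $O(n^{-2})$, so the mean square condition used there for the rate $n^{-1/2}$ implies $ER_n^2=O(n^{-2})$ in our notation. In (1.4) no quadratic term and no tail condition on $R_n$ are required.

*Remark 1.3.* For total variation alone, (1.3) can be replaced by $I<\infty$ and $E\ell^4<\infty$, which admits the double exponential law. For $|h|\le1$, Stein's equation $a'-xa=h-\int h\varphi$ has a solution with $|a|,|a'|\le4$; see [20]. By (1.5),
$$Eh(Z_n)-\int h\varphi=Ea(Z_n)W_n=E[a(Z_n)-a(N_1)]N_2+Ea(Z_n)(W_n-N_2).$$
The coupling in the proof of (ii) then gives $\|g_n-\varphi\|_1\le C(n^{-1}+nER_n^2)^{1/2}$.

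For statistics such as the sample median, $R_n$ is of larger order than $n^{-1}$. The next result needs no expansion at all. Its first assertion is a finite sample form of Hájek's convolution theorem [11]. A different, asymptotic refinement of that theorem is given in [13]. Write $\varphi_\tau$ for the $N(0,\tau^2)$ density.

**THEOREM 1.2.** *Assume* (1.3) *and put $\tau=(\sigma^2I)^{-1/2}$. For every equivariant $T_n$ there is a probability measure $\mu_n$ such that, for $1\le p\le\infty$,*
$$\|g_n-\varphi_\tau*\mu_n\|_p\le2^{1/p}\,\tau^{1/p-1}\,\frac{\{\operatorname{Var}\ell'(X_1)\}^{1/2}}{I\,n^{1/2}} . \tag{1.7}$$
*Moreover, for $n\ge2$ and a constant $C$ depending only on $F$ and $\sigma$,*
$$\|g_n-\varphi\|_p\le C\big\{n^{-1/2}+(\log n)^{1/2}\|G_n-\Phi\|_p\big\}. \tag{1.8}$$

PROOF. Again take $\sigma=1$. Let $\mu_n$ be the law of $M=Z_n-\tau^2L_n$, and put $q=\varphi_\tau*\mu_n$. Note that $E(DM)^2=\operatorname{Var}\ell'(X_1)/(nI^2)$. Define
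$$k(s,t)=\frac{\varphi(s)}{\varphi(t)}\,[1(s<t)-\Phi(t)],\qquad k_1(s,t)=(t-s)k(s,t)-\varphi(s).$$
Since Mills' ratio is monotone, $|k|\le1$. The function $(t-s)k$ is nonnegative, and direct integration shows that its integral in $s$ is $1$.

It is also at most $1$. By symmetry it suffices to check this for $s<t$. If $t<0$, it is bounded by $(t-s)e^{-(t-s)^2/2}$. If $t\ge0$, it is bounded by $\varphi(s)\{1+|s|(\pi/2)^{1/2}\}$. Consequently $\|k_1(\cdot,t)\|_p\le2^{1/p}$.

For continuous $h$ of compact support, let
$$H(z,m)=\int h(y)\,k\Big(\frac{y-m}\tau,\frac{z-m}\tau\Big)dy .$$
Then $H$ is bounded and continuously differentiable, with
$$\partial_zH=h(z)-(h*\varphi_\tau)(m)+\frac{z-m}{\tau^2}H,\qquad \partial_mH=-\frac1\tau\int h(y)\,k_1\Big(\frac{y-m}\tau,\frac{z-m}\tau\Big)dy .$$
Apply (1.5) to $H(Z_n,M)$ and use $(Z_n-M)/\tau^2=L_n$. As $h$ is arbitrary,
$$g_n(y)-q(y)=\tau^{-1}E\big[(DM)\,k_1((y-M)/\tau,\ \tau L_n)\big]\quad\text{a.e.}$$
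Minkowski's inequality yields (1.7).

Next let $\rho$ be a Schwartz function whose Fourier transform equals $1$ on $[-1,1]$, and put $\rho_\lambda(x)=\lambda\rho(\lambda x)$ for $\lambda\ge1$. We have
$$g_n-\varphi=\rho_\lambda'*(G_n-\Phi)+[(g_n-q)-\rho_\lambda*(g_n-q)]+(\varphi_\tau-\rho_\lambda*\varphi_\tau)*\mu_n-(\varphi-\rho_\lambda*\varphi).$$
The first term has norm at most $C\lambda\|G_n-\Phi\|_p$, and the second at most $Cn^{-1/2}$. The Fourier transform of $\varphi_\tau-\rho_\lambda*\varphi_\tau$ vanishes on $[-\lambda,\lambda]$, and it and its derivative have Gaussian decay. So the third term, and likewise the fourth, has norm at most $Ce^{-c\lambda^2}$. Taking $\lambda$ to be a large multiple of $(\log n)^{1/2}$ gives (1.8). ∎

*Remark 1.4.* In the efficient case $\sigma^2=1/I$, with $EZ_n^2<\infty$, we have $EM=EZ_n$ and $EM^2=EZ_n^2-1$. A Taylor expansion of $\varphi*\mu_n$ in (1.7) gives
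$$\|g_n-\varphi\|_p\le C\{n^{-1/2}+|EZ_n|+EZ_n^2-1\}.$$
Thus, under (1.3), bias and excess risk alone control the density of an efficient equivariant estimate.

## 2. Application to $L$-estimates

Let $T(F)=\int_0^1F^{-1}(u)J(u)\,du$ with $\int_0^1J=1$, so that $T_n=T(F_n)$ is equivariant. Take $\theta=T(F)$ and
$$\psi(x)=-\int[1(x\le t)-F(t)]\,J(F(t))\,dt,\qquad\sigma^2=E\psi^2(X_1).$$
The rates for $G_n$ in [1] and [7] require $J$ to have a Hölder continuous derivative. Bjerve [3] treats rough trimmed weights, and Chen and Shao [9] Lipschitz weights, in both cases for the d.f. We use either of the following.

CONDITION A: $J$ is bounded and measurable, and vanishes outside $[a,b]\subset(0,1)$. The density $f$ is positive on an interval $[x_0,x_1]$ with $F(x_0)<a$ and $F(x_1)>b$. Also $E|X_1|^\eta<\infty$ for some $\eta>0$.

CONDITION B: $J$ is Lipschitz on $[0,1]$, and $EX_1^4<\infty$.

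**THEOREM 2.1.** *Assume* (1.3), *$\int_0^1J=1$, and Condition A or B. Then $\sigma>0$ and $\mathcal I_n=O(n^{-1})$ as $n\to\infty$. In particular,*
$$\int g_n\log\frac{g_n}\varphi=O(n^{-1}),\qquad\|G_n-\Phi\|_p+\|g_n-\varphi\|_p=O(n^{-1/2}),\quad1\le p\le\infty. \tag{2.1}$$

PROOF. The function $\psi$ is Lipschitz, and under Condition A it is bounded. So $E\psi^4<\infty$ in both cases. By (1.5), $E\psi\ell=E\psi'=\int J=1$, and hence $\sigma>0$. In view of (1.4) and (1.2), it remains to show that $ER_n^2=O(n^{-2})$.

Under Condition B we follow [1] and [7]. With $K(u)=\int_0^uJ$,
$$|R_n|=\Big|\int[K(F_n)-K(F)-J(F)(F_n-F)]\,dx\Big|\le C\int(F_n-F)^2dx .$$
Since $E(F_n-F)^4\le2n^{-2}F(1-F)$, Minkowski's inequality gives
$$(ER_n^2)^{1/2}\le Cn^{-1}\int\{F(1-F)\}^{1/2}dx .$$
The last integral is finite because $EX_1^4<\infty$.

Under Condition A write $Q=F^{-1}$ and $X_i=Q(U_i)$ with $U_i$ uniform. Put $V_n(u)=U_{(\lceil nu\rceil)}$ and $w=JQ'$. On $[F(x_0),F(x_1)]$ both $Q'=1/f(Q)$ and $Q''=\ell(Q)/f^2(Q)$ are bounded. The following hold uniformly in $u\in[a,b]$ for large $n$:

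- $EV_n(u)=u+O(n^{-1})$ and $E(V_n(u)-u)^4=O(n^{-2})$;
- $V_n(u)$ leaves $[F(x_0),F(x_1)]$ with exponentially small probability;
- $EQ^4(V_n(u))$ is bounded, because $|Q(t)|\le C\{t(1-t)\}^{-1/\eta}$ and $V_n(u)$ has a beta law with both parameters of order $n$.

By Taylor's formula, $T_n-\theta$ therefore differs from
$$B_n=\int w(u)(V_n(u)-u)\,du$$
by a term of mean square $O(n^{-2})$. Also $EB_n=O(n^{-1})$.

We compare $B_n$ with $\bar\psi=n^{-1}\sum\psi(X_i)$ by projection, as in Stigler [21]. Let $\Gamma(s,t)=\min(s,t)-st$ and $\Lambda(s)=\int\Gamma(s,t)w(t)\,dt$. Since $(\psi\circ Q)'=w$, we have $\sigma^2=\int w\Lambda$. From
$$\operatorname{Cov}(V_n(s),V_n(t))=\Gamma(EV_n(s),EV_n(t))/(n+2)$$
we get $\operatorname{Var}B_n=\sigma^2/n+O(n^{-2})$.

The derivative in $x$ of $E[V_n(s)\mid U_1=x]$ is the conditional probability that $U_1$ has rank $\lceil ns\rceil$. This equals $1/n$ times the density of $V_n(s)$ at $x$. Hoeffding's covariance formula then gives
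$$\operatorname{Cov}(V_n(s),\bar\psi)=n^{-1}E\Lambda(V_n(s))=n^{-1}\Lambda(s)+O(n^{-2}),$$
because $\Lambda''=-w$ is bounded. Hence $\operatorname{Cov}(B_n,\bar\psi)=\sigma^2/n+O(n^{-2})$. As $\operatorname{Var}\bar\psi=\sigma^2/n$, we conclude that $\operatorname{Var}(B_n-\bar\psi)=O(n^{-2})$, as required. ∎

*Remark 2.1.* Condition A asks for no continuity of $J$. It covers, for example, the trimmed mean of a Cauchy sample. Theorem 2.1 does not cover estimates that put fixed weights on single quantiles. For those, under (1.3), the bound (1.8) converts any $L_p$-rate for the d.f. into one for the density, at the cost of a factor $(\log n)^{1/2}$ and a term $O(n^{-1/2})$.

## Appendix

We omit the index $n$. For locally absolutely continuous $h$, put $\|h\|_*^2=\int(h^2+h'^2)\varphi$. If $h$ has compact support, then $\int x^2h^2\varphi=\int(h^2+2xhh')\varphi$. Using $2xhh'\le\frac12x^2h^2+2h'^2$, and then a cutoff, we obtain for all such $h$, compactly supported or not,
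$$\int x^2h^2\varphi\le4\|h\|_*^2. \tag{A.1}$$

Suppose that $\mathcal I<\infty$ and put $u=g/\varphi$. Then $\mathcal I=\int u'^2u^{-1}\varphi=4\int\{(\sqrt u)'\}^2\varphi$. By the Gaussian Poincaré inequality,
$$\int(\sqrt u-1)^2\varphi\le2\Big\{1-\Big(\int\sqrt u\,\varphi\Big)^2\Big\}\le\mathcal I/2 .$$
Together with (A.1) this gives
$$\|\sqrt u-1\|_*^2\le\mathcal I,\qquad\int x^2(\sqrt u-1)^2\varphi\le4\mathcal I. \tag{A.2}$$

PROOF OF THE SECOND BOUND IN (1.2). By (A.2) and the Cauchy–Schwarz inequality, $\int(1+|x|)|g-\varphi|\le C\mathcal I^{1/2}$. This bounds $\|g-\varphi\|_1$, $\|G-\Phi\|_1$ and $\|G-\Phi\|_\infty$. By (A.2) again, $\sqrt g-\sqrt\varphi$ and its derivative have $L_2$ norms at most $C\mathcal I^{1/2}$. The same bound follows for its supremum, and so for $\|g-\varphi\|_\infty$ when $\mathcal I\le1$. The other values of $p$ follow by interpolation. ∎

PROOF OF (1.5). Along a line in the direction of $D$, the joint density $P=\prod f(x_i)$ is locally absolutely continuous and tends to zero at infinity. Where $P>0$ its derivative is $-LP$. If $H$ is bounded, $HP$ tends to zero at both ends of each component interval of $\{P>0\}$. For almost every line, its derivative $(DH-HL)P$ is integrable, and so has integral zero. Fubini's theorem gives (1.5). For unbounded $H$, apply this to $\max(-k,\min(H,k))$ and use dominated convergence. ∎

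PROOF OF (1.6). Let $\delta^2$ be the expression in braces in (1.6), with $\delta\ge0$. We may assume $\varepsilon^2=E\delta^2<\infty$. Constants below depend only on $v$.

Take $H=h(Z)$ in (1.5), with $h\in C_c^1$. This shows that the distributional derivative of the law of $Z$ is the finite measure $-E[L;Z\in\cdot\,]$. So $Z$ has a density $g$. That measure is then absolutely continuous, and hence so is $g$. With $u=g/\varphi$,
$$-\frac{u'}u(Z)=E(W\mid Z),\qquad\mathcal I\le EW^2<\infty. \tag{A.3}$$
This projection formula is well known; compare Klaassen [17]. Put
$$B=\varepsilon\,\mathcal I^{1/2}+\varepsilon^2 .$$
Since $\mathcal I$ is finite, it is enough to prove that $\mathcal I\le CB$.

*Step 1.* We show that if $|h|\le2$ and $\|h\|_*^2\le4\mathcal I$, then
$$E\,(1+N_2^2)\,|h(Z)-h(N_1)|\le CB. \tag{A.4}$$
Let $\kappa=1/(1+v)$, and let $\Omega$ be the event $Z^2-N_1^2\le\kappa(1+N_2^2)$.

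On $\Omega$, every $y$ between $N_1$ and $Z$ satisfies $y^2\le N_1^2+\kappa(1+N_2^2)$. Let $m$ be the uncentered Hardy–Littlewood maximal function of $|h'|\varphi^{1/2}$. Then on $\Omega$
$$|h(Z)-h(N_1)|\le\delta\,e^{\kappa(1+N_2^2)/4}\,m(N_1)\,\varphi(N_1)^{-1/2}.$$
The maximal theorem gives $E[m^2(N_1)/\varphi(N_1)]=\int m^2\le C\mathcal I$. Also $E(1+N_2^2)^2e^{\kappa(1+N_2^2)/2}<\infty$, because $\kappa v<1$. By the Cauchy–Schwarz inequality and the independence of $N_1$ and $N_2$, the event $\Omega$ contributes at most $C\varepsilon\mathcal I^{1/2}$ to (A.4).

Off $\Omega$ we have $1+N_2^2\le\kappa^{-1}\delta\,|Z+N_1|$. The factor $|Z+N_1|$ is at most $2|Z|+\delta$, and also at most $2|N_1|+\delta$. So there
$$(1+N_2^2)\,|h(Z)-h(N_1)|\le C\delta\,\{|Zh(Z)|+|N_1h(N_1)|+\delta\}.$$
By (A.1), $EN_1^2h^2(N_1)\le C\mathcal I$. Since $u\le30(\sqrt u-1)^2$ where $u>3/2$, (A.1) and (A.2) give
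$$EZ^2h^2(Z)\le\tfrac32\int x^2h^2\varphi+120\int x^2(\sqrt u-1)^2\varphi\le C\mathcal I .$$
The Cauchy–Schwarz inequality now completes the proof of (A.4).

*Step 2.* We next treat the set where $u$ is far from $1$. Put
$$b=\max\{-\tfrac12,\min(u-1,\tfrac12)\},\qquad A=\int b'^2\varphi=\int_{|u-1|<1/2}u'^2\varphi\le\tfrac32\mathcal I .$$
Since $b^2\le5(\sqrt u-1)^2$, we have $\|b\|_*^2\le4\mathcal I$. Also $\|b^2\|_*\le\|b\|_*$. Thus (A.4) applies both to $b$ and to $b^2$. Applied to $b$, it gives
$$\int b^2\varphi\le\int b\,(u-1)\varphi=Eb(Z)-Eb(N_1)\le CB .$$
Applied to $b^2$, it gives $EN_2^2b^2(Z)\le v\int b^2\varphi+CB\le CB$.

On $\{|u-1|\ge\frac12\}$ we have $4b^2=1$. So by (A.3) and the conditional Jensen inequality,
$$\mathcal I\le2A+4EW^2b^2(Z)\le2A+8EN_2^2b^2(Z)+2\varepsilon^2\le2A+CB. \tag{A.5}$$

*Step 3.* It remains to bound $A$. Put $c=\int b'\varphi=\int xb\,\varphi$, so that $c^2\le A$ and $|c|\le(2\pi)^{-1/2}$. Stein's equation $a'-xa=b'-c$ has the solution
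$$a(x)=b(x)+\frac1{\varphi(x)}\int_{-\infty}^x(yb(y)-c)\varphi(y)\,dy .$$
The integrand has total integral zero, so for $x>0$ the integral may be replaced by minus the integral over $(x,\infty)$. It follows that $|a|\le3/2$.

If $b'-c=\sum_{j\ge1}c_jH_j$ in monic Hermite polynomials, the unique solution in $L_2(\varphi)$ is $a=-\sum c_jH_{j-1}$. Hence $\|a\|_*^2=\sum c_j^2\,j!\le A$, and (A.4) applies to $a$.

We have $Eb'(Z)^2\le\frac32A$ and $EZ^2<\infty$, so $a'(Z)$ is square integrable. Thus (1.5) applies to $H=a(Z)Y$. Since $L=W+Z$, it reads
$$E[(b'(Z)-c)Y]=E[a(Z)V],\qquad\text{where }V=YW-DY .$$
Using (A.3), we obtain
$$A=\int b'u'\varphi=-E[b'(Z)W]=-E[a(Z)V]-c\,EY-E[b'(Z)(W-Y)] .$$
Here $|EY|\le\varepsilon$ and $E(W-Y)^2\le4\varepsilon^2$, so the last two terms are at most $C\varepsilon\mathcal I^{1/2}$ in absolute value.

For the first term, put $V_0=N_2^2-v$. Then
$$|V|\le C(1+N_2^2+\delta^2),\qquad|V-V_0|\le\delta^2+2\delta(1+|N_2|),$$
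and
$$a(Z)V=[a(Z)-a(N_1)]\,V+a(N_1)(V-V_0)+a(N_1)V_0 .$$
The first summand has absolute mean at most $CB$, by (A.4) and the boundedness of $a$. The second has absolute mean at most $C\varepsilon^2+C\varepsilon\|a\|_*\le CB$, by the Cauchy–Schwarz inequality and the independence of $N_1$ and $N_2$. The third has mean zero. Hence $A\le CB$, and (A.5) gives $\mathcal I\le CB$. ∎

When $F$ is normal, $Z$ has an exactly normal independent component. In that case (1.6) amounts to a known smoothing property of the Ornstein–Uhlenbeck semigroup; see Otto and Villani [19]. The argument above needs no such component.
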